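# Going in Circles! Only the Variance-Preserving Path Guarantees Equilibrium Matching an Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium matching (EqM) generates samples by descending one time-invariant field, and conformal EqM (CEqM) models this field as $m\nabla E$, a positive gain times an energy gradient. We ask when the field that minimizes the EqM loss is guaranteed to descend *any* energy. The answer depends only on the interpolation path. On the variance-preserving path, the optimal field is exactly $m\nabla E$, with explicit $m$ and $E$, and gradient descent lowers $E$ under a step-size bound that is independent of the data. On every other admissible path, any smooth flow on a closed manifold appears, up to a small error, on an attractor of the optimal field of a finite Gaussian mixture. For the straight path used in practice, every dimension $D\ge2$ has a mixture whose optimal field has no stable equilibrium. Its sampling flow tends to a limit cycle with probability one, and gradient descent converges with probability zero at every step size. For $D\ge8$, the attractor can be chaotic. Thus, on any given path, either one scalar gain is exact for all data or no descent parameterization is.

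## I. Introduction

Energy-based models describe a distribution through a scalar function, which can be used to generate, score, and compose samples [1]. Equilibrium matching (EqM) [2] trains such a model by regression. A network receives a point on the segment between noise and data, is not told where on the segment it lies, and predicts a direction. Sampling applies gradient descent to the resulting field and is expected to end at an equilibrium.

Querol, Hayashi, and Nagahara [3] showed that the optimal field need not be a gradient. Their remedy, conformal EqM (CEqM), writes the field as $m\nabla E$ with a learned gain $m>0$. They proved this form exact for additive noise. For EqM itself, they observed that one scalar produces only a restricted kind of rotation, and they suggested looking for richer factorizations.

Such a search presupposes that there is an energy to find. Rotation does not settle this, since a field with an asymmetric Jacobian can still be a gradient in another metric. The relevant question is whether some function decreases along every nonconstant trajectory of the optimal sampler.

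We show that the guarantee holds for exactly one path $\alpha x+\sigma\epsilon$, the variance-preserving (VP) path $\alpha^2+\sigma^2=1$. There, the CEqM form is already exact. On all other paths, a perfectly trained sampler can circulate forever. This distinction is specific to noise-unconditional models: when the level is observed, these paths are equivalent through a level-dependent rescaling [4].

Our contributions are as follows:

1. We prove that on every admissible non-VP path, optimal fields approximately realize arbitrary dynamics on attractors. For standard EqM, the attractor captures almost every noise sample (Sec. IV).
2. We give an exact conformal factorization and a convergence guarantee on the VP path. Together with the first result, this classifies the paths on which an explicit energy always exists (Sec. V).

## II. Related Work

### A. Noise-Unconditional Generative Models

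Sun *et al.* [5] found that many denoising models tolerate the removal of noise conditioning. Sahraee-Ardakan *et al.* [6] interpret the optimal field as a Riemannian gradient, up to a transport correction and a linear drift. Our examples show that the full field need not be a gradient in any metric. Lee *et al.* [7] prove that time-independent flow matching carries almost every noise sample to the data when the data lie on a smooth compact manifold of codimension at least two. We use a weighted form of their source–sink identity. Our data are Gaussian mixtures, which their theorem does not cover.

### B. Conservativity of Learned Fields

The closest work is [3], which decomposes the optimal field into a gradient term and a radial term and gives the local Frobenius criterion for the form $m\nabla E$. We start from that decomposition. Our obstruction is global: it occurs even in the plane, where the local criterion always holds. Franz *et al.* [8] single out the Gaussian kernel for conservative drifting fields, and Liu *et al.* [9] single out isotropic Gaussian sources for curl-free velocities at a fixed level. Both results concern Euclidean gradients.

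The trigonometric VP path appears in [10]. Its fixed-level velocity is known to be a multiple of $\nabla\log(p_\gamma/\varphi)$, as in the heat-flow transport of Kim and Milman [11]. Our factorization integrates this identity over levels, and our step-size bound adapts the convexity argument for mean shift [12].

### C. Realization of Prescribed Dynamics

Fiedler and Poláčik [13] showed that one nonlocal term can give a gradient-like equation complicated dynamics. Realization by slow manifolds or embeddings has since been carried out for gene networks [14] and potential wells [15], among other systems. We borrow this general strategy. In our setting, the only free object is a probability distribution, which enters the field through Gaussian smoothing at all levels at once, and the attractor must capture Gaussian noise.

## III. Preliminaries

### A. Equilibrium Matching on a General Path

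Let $x\in\mathbb R^D$ be a data sample, $\epsilon\sim\mathcal N(0,I)$, and $\gamma$ uniform on $[0,1]$, all independent. For a path $(\alpha,\sigma)$ and a schedule $c$, the network input is $x_\gamma=\alpha(\gamma)x+\sigma(\gamma)\epsilon$. Least-squares regression on the scaled, reversed velocity has the minimizer

$$F^\star(z)=-\mathbb E\big[c(\gamma)(\alpha'x+\sigma'\epsilon)\mid x_\gamma=z\big].\tag{1}$$

The *sampling flow* is $\dot z=-F^\star(z)$, and *gradient descent* is $z_{k+1}=z_k-\eta F^\star(z_k)$. Both start from $\mathcal N(0,I)$.

*Standard EqM* means the straight path $\alpha=\gamma$, $\sigma=1-\gamma$, with a schedule that falls to zero at a nonzero slope, such as the truncated schedule $c=4\min\{1,5(1-\gamma)\}$. A *mixture* is a finite Gaussian mixture whose components share a covariance $sI$ with $0<s<1$. Appendix A defines admissible paths and schedules.

### B. Descending an Energy

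A field $F$ *descends an energy* if some $E\in C^1$ satisfies $\nabla E\cdot F>0$ wherever $F\neq0$. This covers $\nabla E$, $m\nabla E$, and $M(z)\nabla E$ for every matrix field with positive definite symmetric part. Such a field has no nonconstant periodic orbit, because $E$ would decrease over a full period.

## IV. Why No Energy Suffices: The Equilibrium Field Can Circulate

### A. What the Optimal Sampler Can Do

Fix any non-VP path and any schedule. Choose a smooth flow on a closed $n$-dimensional manifold and a dimension $D\ge2n+2$. Then some mixture has a sampling flow with an attractor that reproduces the chosen flow, up to a constant change of speed and an arbitrarily small $C^1$ error. A limit cycle can be obtained in every dimension $D\ge2$.

The probability of approaching the attractor can be made arbitrarily close to one. For standard EqM it can be made equal to one, with the attractor inside a thin shell that also holds almost all of the data. Theorem 2 in Appendix G is the precise statement.

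### B. Where the Circulation Comes From

Let $p_\gamma$ be the density of $x_\gamma$, and let $q=\int_0^1p_\gamma\,d\gamma$. The flux $J=-qF^\star$ is linear in the data distribution:

$$J=\int_0^1\big(B\,\nabla p_\gamma+A\,p_\gamma z\big)\,d\gamma,\qquad A=\frac{c\alpha'}{\alpha},\quad B=\frac{c\sigma(\alpha'\sigma-\alpha\sigma')}{\alpha}.\tag{2}$$

The ratio $\rho=A/B$ is constant only on the VP path. For standard EqM, $\rho=1/(1-\gamma)$.

We first choose rotation-invariant data whose sampler stops on a sphere. A perturbation of the data changes the flux by $\nabla u+wz$ for two scalar functions $u$ and $w$. When $\rho$ varies, the restrictions of $u$, $\partial_ru$, and $w$ to the sphere can be prescribed independently (Appendix D). We can therefore cancel the first-order motion along the sphere. The motion left at second order is

$$\dot\omega\ \propto\ \nabla S+f\,\nabla h,\tag{3}$$

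with three freely chosen functions $S,f,h$. Fields of this form can carry any flow, up to a small error, on an invariant manifold (Appendix F).

### C. What This Means for Explicit Energies

For standard EqM, the limit-cycle example has finitely many equilibria, all unstable. Gradient descent therefore converges with probability zero, whatever its step size. Moreover, this field is not a locally uniform limit of fields that descend an energy. Replacing the scalar gain by a learned metric cannot repair the mismatch (Appendix H).

## V. The Variance-Preserving Path: One Scalar Is Exact

### A. The Energy and the Gain

Let $\varphi$ be the standard normal density. On the VP path, $A=B$, and Eq. (2) gives

$$F^\star=m\nabla E,\qquad E(z)=\int_0^1\frac{c\alpha'}{\alpha}\Big(1-\frac{p_\gamma(z)}{\varphi(z)}\Big)d\gamma,\qquad m(z)=\frac{\varphi(z)}{q(z)}.\tag{4}$$

In this representation, the gain is the posterior density of the level at $\gamma=0$. It is small where the input is unlikely to be pure noise.

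### B. Sampling

Gradient descent lowers $E$ whenever $\eta<2/\Lambda$, where $\Lambda=\sup c|\sigma'|/\sigma$. For $\alpha=\sin(\pi\gamma/2)$, $\sigma=\cos(\pi\gamma/2)$, we have $|\sigma'|/\sigma\le1/(1-\gamma)$. With the truncated schedule, every $\eta<0.1$ is therefore safe, regardless of the data and the dimension. For mixtures, every trajectory converges (Theorem 1 in Appendix C). Table I summarizes the classification.

**Table I.** Worst-case behavior over mixtures, for each $D\ge2$.

| Path | Optimal field | Probability that the flow converges |
|---|---|---|
| VP | Always $m\nabla E$ | Always 1 |
| Any other | May descend no energy | Arbitrarily small |
| Standard EqM | May have no stable zero | Can equal 0 |

## VI. Conclusion

Whether EqM is guaranteed an energy is a property of the interpolation path. On the VP path, the factorization of CEqM is exact. On the other paths, the optimal sampler can have limit cycles and chaotic attractors.

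These are worst-case statements about the population optimum. Our mixtures have large radius and possibly many components, and their circulation is slow. We give no bounds on these quantities and do not claim that image models circulate. Convergence on the VP path also does not imply that the limit has the data distribution. Whether training CEqM on that path improves its samples remains an empirical question.

## Appendix A. Notation and Assumptions

*Notation.* Throughout, $D\ge2$. We write $\varphi_V$ for the density of $\mathcal N(0,VI)$, $\mathcal B_r$ for the closed centered ball, and $z=r\omega$ with $\omega$ in the unit sphere $\mathbb S$. Constants $C$ may change between lines. An *attractor* is a compact, asymptotically stable invariant set. An equilibrium is *unstable* if the linearized field of the flow has an eigenvalue with positive real part.

*Assumptions.* All paths and schedules are *admissible*, meaning:

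- **(A1)** $\alpha,\sigma\in C^1[0,1]$, with $\alpha(0)=\sigma(1)=0$, $\alpha(1)=\sigma(0)=1$, and $\alpha'>0>\sigma'$ on $(0,1)$.
- **(A2)** $\alpha^2\le C_0(1-\sigma^2)$ for some $C_0\ge1$. This holds for the VP path and whenever $\sigma'(0)<0$.
- **(A3)** $c$ is Lipschitz on $[0,1]$ and positive on $[0,1)$.

For standard EqM, we also require $c(1)=0$ and $c'\le-\kappa_0<0$ almost everywhere on some interval $[a,1]$, $a<1$. This includes the schedules used in [3].

*Cited results.*

- **(T1) Persistence** [16], [17]. Let $M$ be a closed invariant manifold of a smooth field. Suppose it is $k$-normally attracting: normal directions contract exponentially, at more than $k$ times the rate of any tangent direction. Then $M$ has a neighborhood $U$ such that every $C^k$-close field has a $k$-normally attracting invariant manifold $M'$ that attracts $U$ uniformly. Moreover, $M'\to M$ in $C^k$ as the perturbation vanishes. A manifold of zeros with exponential normal contraction qualifies for every $k$.
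- **(T2) Chain recurrence** [18]. The limit set of a bounded trajectory is connected, and the flow restricted to it is chain recurrent. On a closed manifold, the chain recurrent set is invariant and upper semicontinuous in the field. For a gradient flow with finitely many critical values, it is the critical set. An attractor of the flow restricted to an attractor is an attractor.
- **(T3) Derivative embedding** [19]. For a generic vector field $X$ and function $o$ on a closed $n$-manifold, the map $(o,Xo,\dots,X^{2n}o)$ is an embedding.
- **(T4) Cancellation of minima** [20, Thm. 8.1]. Suppose every component of a compact manifold $W$ meets $\partial W$. Then a Morse function on $(W;\partial W,\emptyset)$ can be changed away from $\partial W$ into one with no critical point of index zero.
- **(T5) Analytic descent** [21]. For real-analytic $E$, bounded gradient trajectories converge. So does a bounded sequence with $E(z_k)-E(z_{k+1})\ge C^{-1}|\nabla E(z_k)||z_{k+1}-z_k|$, provided that $E(z_{k+1})=E(z_k)$ implies $z_{k+1}=z_k$.

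## Appendix B. The Flux of the Optimal Field

**Lemma 1 (Flux identities).** *Eq. (2) holds, with $A,B>0$ on $(0,1)$. The ratio $\rho=A/B$ is constant if and only if the path is VP, in which case $\rho=1$.*

*Suppose the data law is $\lambda*\varphi_s$, where $s>0$ and the law $\lambda$ of the centers has compact support. Put $V=s\alpha^2+\sigma^2$. Then $p_\gamma(z)=\int\varphi_V(z-\alpha y)\lambda(dy)$ and*

$$J(z)=\int_0^1\!\!\int c\Big[\alpha'y+\frac{V'}{2V}(z-\alpha y)\Big]\varphi_V(z-\alpha y)\,\lambda(dy)\,d\gamma,\tag{5}$$

$$\nabla\cdot J=c(0)\varphi-c(1)p_1+\int_0^1c'p_\gamma\,d\gamma.\tag{6}$$

*Proof.* Tweedie's formula gives $\mathbb E[\epsilon\mid z,\gamma]=-\sigma\nabla\log p_\gamma$ and $\mathbb E[x\mid z,\gamma]=(z+\sigma^2\nabla\log p_\gamma)/\alpha$. Substitution into Eq. (1) gives Eq. (2).

Direct differentiation shows that $\rho=(\alpha^{-2})'/(\sigma^2\alpha^{-2})'$. Integrating from $\gamma=1$, we find that $\rho\equiv\rho_0$ if and only if $\alpha^2+\rho_0\sigma^2=1$. The endpoint $\gamma=0$ forces $\rho_0=1$.

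Eq. (5) follows from Eq. (2), because $A\alpha=c\alpha'$ and $AV-B=cV'/2$. The divergence of its integrand is $-c\,\partial_\gamma[\varphi_V(z-\alpha y)]$, and integration by parts gives Eq. (6). ∎

Since $V$ is bounded below, $J$, $q$, and $F^\star$ are real-analytic for such data, and $|F^\star(z)|\le C(1+|z|)$. For fixed $s$, weak convergence of center laws supported in a fixed ball implies locally uniform convergence of the fields and all their derivatives. We extend $p_\gamma$ and $J$ linearly to signed measures $\nu$ and write $p^\nu_\gamma$ and $J^\nu$.

## Appendix C. An Exact Case: The Variance-Preserving Path

Let $\Omega$ be an open set on which $p_\gamma$ and $\nabla p_\gamma$ are locally bounded, uniformly in $\gamma<1$. One can take $\Omega=\mathbb R^D$ for any Gaussian-smoothed data, and the complement of the support for arbitrary data.

**Theorem 1 (Exact factorization and descent).** *Let the path be VP and let the data have finite second moment.*

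1. *Eq. (4) holds on $\Omega$.*
2. *If $\Lambda=\sup c|\sigma'|/\sigma<\infty$, and both $z$ and $z^+=z-\eta F^\star(z)$ lie in $\Omega$, then*
$$E(z^+)\le E(z)-\eta\Big(1-\frac{\eta\Lambda}2\Big)m(z)|\nabla E(z)|^2.\tag{7}$$
3. *For a mixture, every trajectory of the sampling flow converges to a zero of $F^\star$. The same holds for gradient descent with $0<\eta<2/\Lambda$.*

*Proof.* (1) Since $A=B$, the integrand of Eq. (2) is $A\varphi\nabla(p_\gamma/\varphi)$. We have $p_\gamma(z)=\mathbb E\,\varphi_{\sigma^2}(z-\alpha x)$, so $p_\gamma-\varphi$ and its gradient are $O(\alpha)$ as $\gamma\to0$. This cancels the factor $1/\alpha$ in $A$. We may therefore differentiate $E$ under the integral, obtaining $\nabla E=-J/\varphi=qF^\star/\varphi$.

(2) For fixed $x$ and $\gamma$, let $k(z)=\varphi_{\sigma^2}(z-\alpha x)/\varphi(z)$. Its logarithm is quadratic, with Hessian $-(\alpha^2/\sigma^2)I$. The inequality $e^t\ge1+t$ gives

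$$k(z+d)\ge k(z)+\nabla k(z)\cdot d-\frac{\alpha^2}{2\sigma^2}k(z)|d|^2.$$

Subtract $k(z)$, average over $x$, and integrate against $A\,d\gamma$. Since $A\alpha^2/\sigma^2=c|\sigma'|/\sigma\le\Lambda$, we get

$$E(z+d)\le E(z)+\nabla E(z)\cdot d+\frac{\Lambda|d|^2}{2m(z)}.$$

Taking $d=-\eta m\nabla E$ proves Eq. (7).

(3) For a mixture, $V=1-(1-s)\alpha^2$. The bound $p_\gamma/\varphi-1=O(\alpha)$ then holds locally uniformly for complex $z$, so $E$ is analytic.

For $|z|\ge1$ and $t=\alpha|z|$, the Gaussian formula gives $p_\gamma/\varphi\le\exp(Ct-(1-s)t^2/2)$. Hence, for some $t_0$, the function $1-p_\gamma/\varphi$ is at least $-Ct$ when $t\le t_0$ and at least $1/2$ when $t\ge t_0$. Also, $A\,d\gamma=c\,dt/t$, and $c$ is bounded below where $\alpha\le1/2$. It follows that $E(z)\ge C^{-1}\log|z|-C$, so the sublevel sets of $E$ are compact.

The sampling flow is thus a positive time change of a bounded gradient trajectory, and Eq. (7) supplies the discrete hypotheses of (T5). Both samplers converge, and their limits are zeros by continuity. ∎

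## Appendix D. Three Independent Controls on a Sphere

In Appendices D–G, the path is not VP. The next proposition is the only place where this is used.

**Proposition 1 (Prescribing the flux).** *For each $s>0$, there is a countable set $\mathcal E_s$ of radii with the following property. Let $r_0>0$ lie outside $\mathcal E_s$, and let $\mathcal A=\{R_1<|y|<R_2\}$ be any bounded shell. For any polynomials $g_1,g_2,g_3$ with mean zero on $\mathbb S$, there is a signed measure $\nu$ on $\mathcal A$, with bounded density and total mass zero, such that $J^\nu=\nabla u+wz$ for smooth $u,w$, and*

$$u(r_0\omega)=g_1(\omega),\qquad \partial_ru(r_0\omega)=g_2(\omega),\qquad \omega\cdot J^\nu(r_0\omega)=g_3(\omega).$$

*Proof.* **Step 1: one spherical harmonic.** By linearity, we may assume that the $g_i$ are multiples of one homogeneous harmonic polynomial $P$ of degree $\ell\ge1$. Put $k=\ell+D/2$. The Funk–Hecke formula gives

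$$\int_{\mathbb S}e^{v\cdot\omega}P(\omega)\,d\omega=P(v)\psi(|v|^2),\qquad \psi(x)=C\sum_{i\ge0}\frac{(x/4)^i}{i!\,\Gamma(i+k)},\quad C>0.$$

Take $\nu(dy)=P(y)g(|y|)\,dy$, with $g$ bounded and vanishing outside $(R_1,R_2)$. This measure has mass zero. With $\zeta=|z|^2/2$ and $\beta=\alpha^2/V$, we obtain

$$p^\nu_\gamma(z)=(2\pi)^{-D/2}P(z)\int K_\gamma(\zeta,b^2/2)\,g(b)\,b^{2k-1}db,$$

$$K_\gamma(\zeta,t)=\alpha^\ell V^{-k}e^{-\zeta/V-\beta t}\,\psi(4\beta t\zeta/V).$$

The factor $\alpha^\ell$ cancels the singularities of $A$ and $B$. Hence $K_A=\int AK_\gamma\,d\gamma$ and $K_B=\int BK_\gamma\,d\gamma$ are entire in $(\zeta,t)$.

By Eq. (2), $J^\nu=\nabla u+wz$, where $u=P(z)\tilde u(\zeta)$ and $w=P(z)\tilde w(\zeta)$. The profiles $\tilde u$ and $\tilde w$ are the corresponding integrals of $K_B$ and $K_A$ against $g$. The three quantities to be prescribed are an invertible triangular transform of $(\tilde u,\tilde u',\tilde w)$ at $\zeta=r_0^2/2$. They can therefore take arbitrary values if the three functions

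$$K_B(\zeta,\cdot),\qquad \partial_\zeta K_B(\zeta,\cdot),\qquad K_A(\zeta,\cdot)\tag{8}$$

are linearly independent on $(R_1^2/2,R_2^2/2)$. By analyticity, this is equivalent to independence on $\mathbb R$.

**Step 2: independence at $\zeta=0$.** The variable $\beta$ increases from $0$ to $1/s$, and on $(0,1)$,

$$\beta'=\frac{2\alpha\sigma(\alpha'\sigma-\alpha\sigma')}{V^2}>0,\qquad \rho\beta'=\frac{2\alpha\alpha'}{V^2}.$$

In particular, $\int\rho\,d\beta<\infty$. Define $M(\beta)>0$ by $M\,d\beta=B\alpha^\ell V^{-k}d\gamma$.

Suppose a combination of the functions (8), with coefficients $e_1,e_2,e_3$, vanishes at $\zeta=0$. Since $\psi'(0)/\psi(0)=1/(4k)$, this means that

$$\int_0^{1/s}e^{-\beta t}(\phi_1+t\phi_2)\,d\beta=0\quad\text{for all }t,$$

$$\phi_1=M\Big(e_1+e_3\rho-\frac{e_2}V\Big),\qquad \phi_2=\frac{e_2M\beta}{kV}.$$

Both $\phi_1$ and $\phi_2$ are integrable. Let $G(\beta)=\int_\beta^{1/s}\phi_1$. Setting $t=0$ gives $G(0)=0$. Integration by parts and uniqueness of the Laplace transform then give $\phi_2=G$ almost everywhere.

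Suppose $e_2\ne0$. Then $\phi_1=H\phi_2$, where

$$H=\frac{kV}{e_2\beta}\Big(e_1+e_3\rho-\frac{e_2}V\Big)$$

is integrable on $[\beta_0,1/s]$ for every $\beta_0>0$. Thus $G(\beta)=\int_\beta^{1/s}HG$, and Grönwall's inequality gives $G\equiv0$. This contradicts $\phi_2\ne0$.

Hence $e_2=0$. Then $G\equiv0$, so $e_1+e_3\rho\equiv0$. Since $\rho$ is not constant by Lemma 1, $e_1=e_3=0$.

**Step 3: other radii.** Choose three values of $t$ at which the determinant of the functions (8) is nonzero for $\zeta=0$. This determinant is entire in $\zeta$, so it has countably many zeros. Let $\mathcal E_s$ collect the corresponding radii over all $\ell\ge1$. ∎

## Appendix E. A Sphere of Equilibria

For a rotation-invariant center law, write $J(r\omega)=j(r)\omega$. The divergence theorem gives $|\mathbb S|\,r^{D-1}j(r)=\int_{\mathcal B_r}\nabla\cdot J$.

**Proposition 2 (An attracting sphere).** *For every $L>0$, there are $s\in(0,1/2]$, a compactly supported rotation-invariant center law $\lambda_0$ with density bounded below on an open shell, and radii $L<r_0<r_+$ with $r_0\notin\mathcal E_s$, such that*

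$$j'(0)>0,\quad j>0\text{ on }(0,r_0),\quad j(r_0)=0>j'(r_0),\quad j<0\text{ on }(r_0,r_+].\tag{9}$$

*Proof.* Take $s=1/(2C_0)$. We use two observations.

First, let $\lambda$ be uniform on $\{R<|y|<R+1\}$, and let $R\to\infty$. On any fixed ball, $p_\gamma$ is uniformly bounded and tends uniformly to zero for each $\gamma>0$. By Eq. (6), $\nabla\cdot J>0$ on that ball for large $R$. This holds for every fixed $s>0$.

Second, fix a rotation-invariant $\lambda$ supported in $\mathcal B_{R_1}$. By (A2), $1-V\ge\alpha^2/(2C_0)$. Maximizing over $z$ gives

$$\frac{\varphi_V(z-\alpha y)}{\varphi(z)}\le V^{-D/2}\exp\frac{\alpha^2|y|^2}{2(1-V)}\le V^{-D/2}e^{C_0R_1^2}.$$

For each $\gamma>0$, the ratio tends to zero as $|z|\to\infty$. Dominated convergence in Eq. (6) gives $(\nabla\cdot J)/\varphi\to c(0)>0$. Since $J$ has Gaussian decay, its outward flux through $\partial\mathcal B_r$ equals $-\int_{|z|>r}\nabla\cdot J$. Thus $j(r)<0$ for large $r$.

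Now choose a shell law $\lambda_1$ with positive divergence on $\mathcal B_L$, and a radius $r_1>L$ with $j_1(r_1)<0$. Choose a second shell law $\lambda_2$ with positive divergence on $\mathcal B_{r_1}$. The smooth function $Q=-j_1/j_2$ is negative on $(0,L]$ and positive at $r_1$.

By Sard's theorem, $Q$ has a regular value $\theta\in(0,Q(r_1))$ that it does not take on the countable set $\mathcal E_s$. Put $\lambda_0=(\lambda_1+\theta\lambda_2)/(1+\theta)$, so that $j=j_2(\theta-Q)/(1+\theta)$. The first solution $r_0$ of $Q=\theta$ has $Q'(r_0)>0$. Eq. (9) follows for $r_+$ slightly above $r_0$. ∎

For standard EqM, we can control all of $\mathbb R^D$.

**Lemma 2 (The far field points inward).** *For standard EqM and each $R_1$, there is $r_1$ such that $z\cdot J(z)<0$ for all $|z|\ge r_1$, all $s\in(0,1/2]$, and all center laws supported in $\mathcal B_{R_1}$.*

*Proof.* Use Eq. (5) with $V=s\gamma^2+(1-\gamma)^2$, and let $r=|z|$ be large. For $\gamma\le1/2$, we have $V'/(2V)\le-1/4$, so the inner product of $z$ with the bracket is at most $-r^2/5$. Since $V\ge0.81$ on $[0,0.1]$, these levels contribute at most $-C^{-1}r^2e^{-(r+R_1)^2/1.62}$.

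For $\gamma\ge1/2$, we have $V\le1/2$, and $V^{-1}\varphi_V(z-\gamma y)$ is increasing in $V$ on this range. These levels contribute at most $Cr^2e^{-(r-R_1)^2}$. The negative term dominates. ∎

**Proposition 3 (A unique sphere for standard EqM).** *For standard EqM and any $\delta\in(0,1)$, Proposition 2 holds with $j<0$ on all of $(r_0,\infty)$. Moreover, for some $R$, the shell $\{\,||z|/R-1|<\delta\,\}$ contains $\partial\mathcal B_{r_0}$ and more than $1-\delta$ of the mass of $\lambda_0*\varphi_s$.*

*Proof.* Increase $a$ so that $a>1-\delta$, and let $c_*=\min_{[0,(3+a)/4]}c$. Increase $L$ so that

$$c_*\Pr(|\epsilon|\le L)>\|c\|_\infty\Pr(|\epsilon|>L).\tag{10}$$

**Step 1: data on a sphere.** Let $x$ be uniform on $\{|x|=R\}$. Define

$$g=c(0)\varphi+\int_0^1c'p_\gamma\,d\gamma,\qquad \Phi(r)=\int_{\mathcal B_r}g,\qquad \bar r=\frac{1+a}2R.$$

The function $g$ is integrable, so $\Phi$ is continuous. By convexity, $\{\gamma:|x_\gamma|\le r\}$ is empty or an interval $[\gamma_-,\gamma_+]$. Integrating $c'$ over this set gives $\Phi(r)=\mathbb E\chi$, where

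$$\chi=\begin{cases}c(\gamma_+)&\text{if }|\epsilon|\le r,\\ c(\gamma_+)-c(\gamma_-)&\text{if }|\epsilon|>r\text{ and the interval is nonempty},\\ 0&\text{otherwise.}\end{cases}$$

For large $R$, four sign conditions hold.

(a) *$g>0$ on $\mathcal B_L$.* For $R\ge2L+2$, either $\sigma\ge1/2$ or $|z-\gamma x|\ge1$. So $p_\gamma$ is uniformly bounded on $\mathcal B_L$, and it tends uniformly to zero there for each $\gamma>0$.

(b) *$\Phi>0$ on $[L,\bar r]$.* If $|\epsilon|\le L$, then $\gamma_+\le(\bar r+L)/R\le(3+a)/4$, so $\chi\ge c_*$. In all cases, $\chi\ge-\|c\|_\infty$. Now apply Eq. (10).

(c) *$g<0$ for $\bar r\le|z|<R$.* For $\gamma\le a$, including $p_0=\varphi$, we have $p_\gamma(z)\le Ce^{-(1-a)^2R^2/8}$. To bound the remaining levels from below, put $d=R-|z|$ and consider $\sigma=1-\gamma\in[d/(R+1),d/R]$. Then $\gamma\ge a$ and $||z|-\gamma R|\le\sigma$. With probability at least $C^{-1}(\sigma/R)^{D-1}$, the point $x$ lies within $\sigma$ of $Rz/|z|$, and then $|z-\gamma x|\le2\sigma$. Hence $p_\gamma(z)\ge C^{-1}\sigma^{-1}R^{1-D}$, and

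$$\int_a^1c'p_\gamma(z)\,d\gamma\le-\kappa_0C^{-1}R^{1-D}\log(1+1/R).$$

The constants are independent of $R$ and $d$, so this term dominates.

(d) *$\Phi<0$ on $[R,\infty)$.* Here $\gamma_+=1$, so $\chi\le0$. With positive probability, the segment starts outside $\mathcal B_r$ and passes through its interior, and then $\chi<0$.

Fix such an $R$. By continuity, there is $r'\in(\bar r,R)$ with $\Phi<0$ on $[r',\infty)$.

**Step 2: smoothing.** Replace the data by $\lambda_1*\varphi_s$, with $\lambda_1$ uniform on $\{R<|y|<R+s\}$. By Eq. (6), the corresponding $g$ is now $\nabla\cdot J$, and $\Phi$ is the outward flux.

As $s\to0$, $\Phi$ converges uniformly, because each $p_\gamma$ with $\gamma<1$ converges in $L^1$. Also, $g$ converges uniformly on $\mathcal B_{r'}$, because $z-\gamma y$ stays away from zero there when $\gamma$ is near one. Lemma 2 controls large radii uniformly in $s$. For small $s$, we therefore retain (a), (b), $g<0$ for $\bar r\le|z|\le r'$, and $\Phi<0$ on $[r',\infty)$. These conditions give exactly one positive zero of $j$. It is simple and lies in $(\bar r,r')$.

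**Step 3: avoiding $\mathcal E_s$.** As in Proposition 2, mix in $\theta\lambda_2$, where $j_2>0$ on $(0,R]$. Apply Lemma 2 to the enlarged support. For small $\theta>0$, the same sign conditions persist. The zero satisfies $-j_1(r_0)/j_2(r_0)=\theta$, so different values of $\theta$ give different zeros. We can thus choose $r_0\notin\mathcal E_s$. The claim about the data mass holds when $s$ and $\theta$ are small. ∎

## Appendix F. Flows of the Form $\nabla S+f\nabla h$

Call $(N,X)$ a *target* for dimension $D$ in either of two cases:

- $N$ is a circle, $X$ is its unit-speed rotation, and $D\ge2$.
- $X$ is a smooth vector field on a closed connected manifold $N$ of dimension $n\ge1$, and $D\ge2n+2$.

**Proposition 4 (Realization on the sphere).** *For every target and $\delta>0$, there are polynomials $S,f,h$ with mean zero on $\mathbb S$ such that every field $C^1$-close to $\nabla S+f\nabla h$ on $\mathbb S$ has the following properties.*

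1. *It has an attractor $N'$, a $C^1$ manifold on which the flow is $C^1$-conjugate to that of a field $X'$ on $N$ with $\|X'-X\|_{C^1}<\delta$.*
2. *Its chain recurrent set lies in $N'\cup Z$, where $Z$ is a finite set of unstable zeros.*

*Proof.* **Step 1: an invariant copy of $N$.** For the circle, the field $\nabla(-\omega_1\omega_2)+2\omega_1\nabla\omega_2$ rotates a great circle at unit speed.

For a general target, put $d=D-1$. By (T3), after an arbitrarily small change of $X$, there is a smooth function $o$ such that $(o,Xo,\dots,X^{d-1}o)$ embeds $N$ in $\mathbb R^d$. Let $\Pi(t)=\prod_{i=1}^d(t+i)$ and $\Pi_i(t)=\Pi(t)/(t+i)$. The $\Pi_i$ form a basis of the polynomials of degree less than $d$. Hence the functions $y_i=\Pi_i(X)o$ also embed $N$, and they satisfy

$$Xy_i=-iy_i+\Pi(X)o.$$

Extend $\Pi(X)o$ to a smooth function $f$ on $\mathbb R^d$. On the embedded manifold, $X=\nabla S+f\nabla h$, with $S=-\frac12\sum_i iy_i^2$ and $h=\sum_iy_i$.

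Scale $\mathbb R^d$ by a small $b>0$ and map it to $\mathbb S$ by inverse stereographic projection. The round metric pulls back to $4b^2(1+b^2|y|^2)^{-2}|dy|^2$. Multiply $S$ and $f$ by $4b^2$, and cut off all three functions away from $N$. The resulting spherical field is tangent to $N$. It restricts to $(1+b^2|y|^2)^2X$, which tends to $X$ in $C^1$ as $b\to0$.

In both cases, we have $N\subset\mathbb S$ and a smooth field $Y_0=\nabla S_0+f\nabla h$ whose restriction to $N$ is within $\delta/2$ of the target.

**Step 2: making $N$ attract.** If $N=\mathbb S$, both properties already hold near $Y_0$. Otherwise, start with $\frac12\operatorname{dist}(\cdot,N)^2$ on a closed tube around $N$. Every component of the closure of its complement meets the tube's boundary, because $\mathbb S$ is connected. By (T4), the function extends to a smooth $\Psi$ whose other critical points are nondegenerate and are not local minima.

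For $-\nabla\Psi$, the manifold $N$ is normally attracting, and the other zeros are hyperbolic and unstable. By (T2), the chain recurrent set of any $C^1$-close field lies in small disjoint neighborhoods of these sets. By (T1) and hyperbolicity, the largest invariant subsets of these neighborhoods are the continuation $N'$ of $N$ and the continuations of the zeros. Property 2 thus holds on a $C^1$ neighborhood of $-\nabla\Psi$.

For large $K$, let $Y=\nabla(S_0-K\Psi)+f\nabla h$. Then $Y/K$ lies in that neighborhood, and $Y=Y_0$ on $N$, so the continuation of $N$ is $N$ itself. Apply (T1) at $Y$. As a field tends to $Y$ in $C^1$, its manifold $N'$ tends to $N$ in $C^1$. Pushing the field from $N'$ to $N$ by the smooth tubular projection gives property 1.

**Step 3: polynomials.** The two properties hold on a $C^1$-open set of fields. We may therefore approximate the three functions in $C^2$ by polynomials $S,f,h$. If $\bar f$ is the mean of $f$, replace $(S,f)$ by $(S+\bar fh,\,f-\bar f)$. Then subtract the means of $S$ and $h$. Neither operation changes the field. ∎

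## Appendix G. Arbitrary Dynamics of the Optimal Sampler

We need a standard fact about unstable fixed points (compare [22]).

**Lemma 3 (Unstable points attract a null set).** *Let $T:\mathbb R^D\to\mathbb R^D$ be $C^1$, with Jacobian invertible almost everywhere. If the Jacobian at a fixed point $p$ has an eigenvalue of modulus greater than one, then $\{z:T^kz\to p\}$ is Lebesgue null.*

*Proof.* Split $\mathbb R^D=W^u\oplus W^c$ according to eigenvalues of modulus greater than one and at most one. For some $e>0$, in adapted norms, the Jacobian stretches $W^u$ by at least $1+3e$ and $W^c$ by at most $1+e$.

Consider two points in a small closed ball around $p$ whose difference satisfies $|\Delta^u|\ge|\Delta^c|$. Applying $T$ preserves this inequality and multiplies $|\Delta^u|$ by at least $1+2e$. The set of points that stay in the ball forever therefore meets each translate of $W^u$ at most once. It is closed, and null by Fubini's theorem. Its preimages under all iterates are null, because $T$ is a local diffeomorphism off a null set. ∎

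**Theorem 2 (Universality on every non-VP path).** *Fix an admissible non-VP path, an admissible schedule, a target $(N,X)$ for dimension $D$, and numbers $L>0$ and $\delta\in(0,1)$. There are a mixture and a forward-invariant ball $\mathcal B\supset\mathcal B_L$ such that the sampling flow has the following properties.*

1. *It has an attractor $\mathcal N\subset\mathcal B$, which is a $C^1$ manifold. After a constant rescaling of time, the flow on $\mathcal N$ is $C^1$-conjugate to that of a field $X'$ on $N$ with $\|X'-X\|_{C^1}<\delta$.*
2. *Almost every point of $\mathcal B$ is attracted to $\mathcal N$.*
3. *The equilibria in $\mathcal B\setminus\mathcal N$ are finite in number and unstable.*

*For standard EqM, properties 2 and 3 hold with $\mathbb R^D$ in place of $\mathcal B$. In that case, $\mathcal N$ and at least $1-\delta$ of the data mass also lie in a shell $\{\,||z|/R-1|<\delta\,\}$.*

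*Proof.* **Step 1: the data.** Take $s,\lambda_0,r_0,r_+$ from Proposition 2. For standard EqM, use Proposition 3, with $r_+$ beyond the radius that Lemma 2 gives for the support of $\lambda_0$. Put $\mathcal B=\mathcal B_{r_+}$ and $\kappa=-j'(r_0)>0$. Let $q_0$ be the value of the unperturbed $q$ at radius $r_0$.

Take $S,f,h$ from Proposition 4. On the shell where the density of $\lambda_0$ is bounded below, Proposition 1 gives $\nu_1$ and $\nu_2$ with $J^{\nu_i}=\nabla u_i+w_iz$ and, at radius $r_0$,

$$u_1=0,\qquad \partial_ru_1=h,\qquad \omega\cdot J^{\nu_1}=\kappa f,\qquad u_2=S.\tag{11}$$

For small $\tau>0$, the measure $\lambda_\tau=\lambda_0+\tau\nu_1+\tau^2\nu_2$ is a probability measure. Approximate it weakly by a finitely supported law on the support of $\lambda_0$, closely enough that the optimal fields differ by at most $\tau^3$ in $C^2(\mathcal B)$. This defines the mixture.

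**Step 2: an invariant sphere.** For $\lambda_\tau$, the flow $\dot z=J/q$ reads

$$\dot r=\frac{j(r)+\tau\,\omega\cdot J^{\nu_1}+\tau^2\,\omega\cdot J^{\nu_2}}{q},\qquad \dot\omega=\frac{\tau\nabla_\omega u_1+\tau^2\nabla_\omega u_2}{qr^2}.$$

Substitute $r=r_0+\tau\xi$ and expand using Eq. (11). For the mixture, we obtain

$$\dot\xi=\frac{\kappa}{q_0}\big(f(\omega)-\xi\big)+O(\tau),\qquad \dot\omega=\frac{\tau^2}{q_0r_0^2}\big(\nabla S+\xi\nabla h+O(\tau)\big).\tag{12}$$

The remainders are bounded in $C^2$ on bounded sets of $(\xi,\omega)$, and they absorb the approximation error from Step 1.

At $\tau=0$, the graph $\xi=f(\omega)$ is a normally attracting manifold of zeros. By (T1), it persists as an attractor $\Sigma=\{\xi=f_\tau(\omega)\}$, with $f_\tau\to f$ in $C^2$. After rescaling time by $\tau^2/(q_0r_0^2)$, the field on $\Sigma$ is $\nabla S+f_\tau\nabla h+O(\tau)$. It converges in $C^1$ to $\nabla S+f\nabla h$.

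For small $\tau$, Proposition 4 gives an attractor $\mathcal N\subset\Sigma$ and a finite set $Z\subset\Sigma$. By (T2), $\mathcal N$ is an attractor in $\mathbb R^D$, which proves property 1. The points of $Z$ are unstable in $\mathbb R^D$, since their linearizations preserve the tangent space of $\Sigma$.

**Step 3: reaching the sphere.** The unperturbed Jacobian of $-F^\star$ at the origin is a positive multiple of $I$. Choose $r_->0$ so that its symmetric part is positive definite on $\mathcal B_{r_-}$. For small $\tau$, this remains true, and the origin continues to a zero $z_*$. Inside $\mathcal B_{r_-}$, the distance to $z_*$ grows exponentially, so every other trajectory leaves this ball.

On $r_-\le r\le r_+$, Eq. (9) gives

$$(r-r_0)\dot r\le-C^{-1}(r-r_0)^2+C\tau|r-r_0|.$$

For small $\tau$, this annulus and $\mathcal B$ are therefore forward invariant. Every trajectory in the annulus eventually stays in a region $|\xi|\le C_1$, with $C_1$ independent of $\tau$. There, Eq. (12) gives

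$$\frac{d}{dt}\big(\xi-f(\omega)\big)=-\frac{\kappa}{q_0}\big(\xi-f(\omega)\big)+O(\tau).$$

The trajectory thus enters the neighborhood provided by (T1), and its limit set lies in $\Sigma$.

**Step 4: the basin.** By (T2) and Proposition 4, this limit set lies in $\mathcal N$ or is a single point of $Z$. In particular, all equilibria in $\mathcal B\setminus\mathcal N$ belong to $Z\cup\{z_*\}$, which proves property 3. Lemma 3, applied to the time-one map, proves property 2.

For standard EqM, Lemma 2 shows that every trajectory enters $\mathcal B$, so both properties extend to $\mathbb R^D$. The shell statement follows from Proposition 3 when $\tau$ is small and the approximation in Step 1 is fine enough. ∎

## Appendix H. Consequences for Explicit Energies

**Corollary 1 (No stable equilibrium).** *For standard EqM and every $D\ge2$, there is a mixture whose equilibria are all unstable and whose sampling flow tends to a limit cycle with probability one. For every $\eta>0$, gradient descent on this field converges with probability zero. For $D\ge8$, the cycle can be replaced by a manifold carrying a transitive Anosov flow.*

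*Proof.* Apply Theorem 2 to the circle, or to the suspension of a hyperbolic automorphism of the two-torus, for which $n=3$. For small $\delta$, the field $X'$ has no zeros. In the second case, it is transitive Anosov by structural stability.

The map $T=\mathrm{id}-\eta F^\star$ is analytic. Its Jacobian at $z_*$ has positive definite symmetric part, so its determinant is nonzero almost everywhere. A convergent orbit of $T$ must tend to one of the finitely many equilibria. Each has an eigenvalue $\mu$ with $\operatorname{Re}\mu>0$, and hence $|1+\eta\mu|>1$. Lemma 3 applies. ∎

**Corollary 2 (No uniform approximation).** *On every non-VP path and for every $D\ge2$, there are a mixture, a compact set $U$, and $\delta_0>0$ such that $\sup_U|F-F^\star|\ge\delta_0$ for every continuous field $F$ that descends an energy.*

*Proof.* Take the attracting cycle from Theorem 2. A small sublevel set $U$ of a smooth Lyapunov function for it [23] contains no zero of $F^\star$, and $-F^\star$ points strictly inward on $\partial U$. Both facts persist for every $F$ uniformly close to $F^\star$ on $U$. If such an $F$ descended $E$, then moving along $-F$ from a minimizer of $E$ on $U$ would stay in $U$ and lower $E$. This is a contradiction. ∎

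**Corollary 3 (Classification of paths).** *Fix $D\ge2$, an admissible path, and an admissible schedule. The following are equivalent.*

1. *The path is VP.*
2. *For every mixture, $F^\star=m\nabla E$ with $m>0$ and $E\in C^1$.*
3. *For every mixture, $F^\star$ descends an energy.*
4. *For every mixture, the sampling flow converges with probability one.*
5. *The probability that the sampling flow converges is bounded away from zero over all mixtures.*

*Proof.* Theorem 1 gives (1)⇒(2) and (1)⇒(4). The implications (2)⇒(3) and (4)⇒(5) are immediate. If (1) fails, Theorem 2 gives a limit cycle, which excludes (3). It also makes the probability of convergence at most $\Pr(|\epsilon|>L)$ for arbitrary $L$, which excludes (5). ∎
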